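# The Worst-Case Cost of Symmetric Weights in Error-Correction Learning of Associative Memories

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider algorithms that make a set of training samples stable in a network of $n$ threshold elements and that see the samples only through corrections: the algorithm proposes weights and is shown one unstable sample. Each element is connected to at most $\Delta$ others, where $\Delta$ exceeds an absolute constant, and self-feedback is switched off during learning. We count corrections in the worst case over the connection graph, the training set and the choice of the unstable sample. With unconstrained weights, the optimal number is $\Theta(n\Delta^2\ln\Delta)$. If every proposed network must be symmetric, we show that it is $\Theta(n2^{\Delta})$ for $\Delta\le\log_2 n$, and $\Theta(n^2\Delta^2\ln\Delta)$ for $\Delta\ge(1+\epsilon)\log_2 n$ with $\epsilon>0$ fixed. Thus, in sparse networks, symmetry raises the cost per element from polynomial to exponential in $\Delta$, and no algorithm beats learning by rote by more than a constant factor. An exponential loss occurs even on a locally connected chain. For fully connected networks the two costs are $\Theta(n^3\ln n)$ and $\Theta(n^4\ln n)$. The lower bounds hold for randomized algorithms with unlimited computing time.**

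## I. Introduction

To use a neural network as an associative memory, one must find weights and thresholds under which every training sample is a stable state. Zhang, Zhang, and Wu [1] wrote this requirement as $n$ systems of linear inequalities, one for each element, and solved the systems separately by programming methods. They counted it as an advantage that their weights need not satisfy Hopfield's condition $w_{ij}=w_{ji}$. Symmetry has a benefit of its own, since it provides an energy function and guarantees that asynchronous recall converges [2]. It also ties the $n$ systems together. We ask how much harder this makes learning.

The ellipsoid algorithm of [1] and the perceptron-type rules [3], [4], including their symmetric versions, proceed by *corrections*. They hold a network, receive a sample that is not yet stable, and revise the weights. The convergence bounds for perceptron-type rules depend on the stability margin. The effect of symmetry on the capacity for random samples was studied in [5]. For one element with $d$ binary inputs, Maass and Turán [6] proved that $\Omega(d^2)$ corrections are necessary and $O(d^2\ln d)$ are sufficient, whatever the margin. For abstract concept classes, restricting the form of the proposals is known to increase the number of corrections [7], [8]. We know of no earlier lower bound that separates symmetric from unconstrained weights in this model.

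In this paper we determine the worst-case number of corrections for networks in which each element has at most $\Delta$ neighbors.

| Connections | Unconstrained weights | Symmetric weights |
|---|---|---|
| Worst graph, $\Delta_0\le\Delta\le\log_2 n$ | $\Theta(n\Delta^2\ln\Delta)$ | $\Theta(n2^\Delta)$ |
| Chain, $\Delta_0\le\Delta\le\log_2 n$ | $O(n\Delta^2\ln\Delta)$ | $n2^{\Theta(\Delta)}$ |
| Worst graph, $\Delta\ge(1+\epsilon)\log_2 n$ | $\Theta(n\Delta^2\ln\Delta)$ | $\Theta(n^2\Delta^2\ln\Delta)$ |
| Complete graph | $\Theta(n^3\ln n)$ | $\Theta(n^4\ln n)$ |

Here $\Delta_0$ is an absolute constant. Both columns refer to the same training sets, namely those that some symmetric network can store. The first row says that a constant fraction of the elements may each have to be corrected on a constant fraction of *all* their possible inputs.

The reason is as follows. Suppose that many elements each have to learn a comparison "$r\ge l$", where the input encodes a number $r$ and $l$ is unknown. Separately, each would find its $l$ by binary search. When weights are shared, the remaining elements can force every proposal to guess the smallest unused value of $l$ somewhere. The search then becomes linear.

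## II. Learning Problem

### A. Learning Problem

A graph $G$ on $n$ elements, with degrees at most $\Delta$, is given. A network on $G$ operates by

$$x_i(t+1)=\sigma\Big(\sum_j w_{ij}x_j(t)-\theta_i\Big),\tag{1}$$

where $\sigma(x)=1$ for $x\ge0$, $\sigma(x)=-1$ for $x<0$, and $w_{ij}=0$ unless $ij$ is an edge. In particular $w_{ii}=0$. As in [1], this excludes the trivial solution $W=I$, and any self-feedback $w_{ii}\ge 0$ can be added afterwards without destroying stability.

An unknown training set $K\subseteq\{-1,1\}^n$ consists of stable states of some symmetric network on $G$. After lowering the thresholds slightly, that network satisfies

$$s_i\Big(\sum_j w_{ij}s_j-\theta_i\Big)>0,\qquad s\in K,\quad i=1,\dots,n.\tag{2}$$

In each step the algorithm proposes a network on $G$. If all samples are stable, it stops. Otherwise a *teacher*, which is a fixed function of the proposal, returns an unstable sample. This is one correction.

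*Definition:* $F(G)$ is the optimal expected number of corrections of a randomized algorithm, in the worst case over $K$ and the teacher. $S(G)$ is the same quantity for algorithms that propose only symmetric networks. $F(n,\Delta)$ and $S(n,\Delta)$ are their maxima over graphs with $n$ elements and degrees at most $\Delta$.

### B. Learning Algorithms and Their Complexity

The center-of-gravity method [9] maintains a convex body, proposes its centroid, and cuts the body by a violated inequality. The following estimate is standard (compare [6]).

*Lemma 1:* Consider a solvable system of inequalities $a\cdot u>0$ in $N$ unknowns, where each $a\in\{0,\pm1\}^N$ has at most $d$ nonzero entries. The center-of-gravity method solves it with $O(N^2\ln(d+1))$ cuts.

*Proof:* The polyhedron defined by the inequalities $a\cdot u\ge1$ is nonempty. Take a basic solution $u^*$ of the equations of one of its minimal faces. Cramer's rule and Hadamard's inequality give $|u_j^*|\le U=(d+1)^{N/2}$. The cube of half-side $1/(2d)$ about $u^*$ consists of solutions. It occupies a fraction $(2d(U+1))^{-N}$ of the initial body $[-U-1,U+1]^N$.

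By Grünbaum's theorem [10], a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. No cut removes any part of the small cube, and the bound follows. ∎

Lemma 2 of [1] asserts the larger volume $1/n!$ for solution sets in $[-1,1]^n$. That estimate cannot hold in general, since there are $2^{\Omega(n^2)}$ threshold functions and their solution sets are disjoint. We do not use it.

*Theorem 1:* For $\Delta\ge2$,

$$F(G)=O(n\Delta^2\ln\Delta),\qquad S(G)=O(n^2\Delta^2\ln\Delta),\qquad S(G)\le n2^\Delta .$$

*Proof:* An unstable sample violates (2) for some $i$. For the first bound, apply Lemma 1 to each element separately, with $N,d\le\Delta+1$. For the second, apply it to the whole symmetric system, with $N\le n\Delta/2+n$ and $d\le\Delta+1$.

For the third, *learn by rote*: propose any symmetric network that stores all samples received so far. The inputs of an element in a sample determine its value in that sample. Hence every correction shows some element an input that it has not seen before. ∎

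## III. Hard Inequality Systems

### A. Instances and Teachers

An *instance* is a finite solvable system $A$ of inequalities $a\cdot u>0$, together with a teacher $T$. For each proposal $u$, the teacher either returns some $a\in A$ with $a\cdot u\le0$, or *passes*. We allow it to pass a proposal that is not a solution, and we count only the corrections before the first pass. Such leniency can only help the algorithm.

*Definition:* A random instance is *$(Q,\delta)$-hard* if every deterministic strategy obtains a pass after fewer than $Q$ corrections with probability at most $\delta$.

By averaging, the same bound then holds for randomized strategies.

An *encoding* consists of a linear map $u=\phi(w)$ and, for each possible inequality $a$, a finite *packet* of conditions on $w$ that together imply $a\cdot\phi(w)>0$. The map and the packets do not depend on the instance. For each instance $A$, the union of the packets of its inequalities must be solvable.

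Encoding preserves hardness. The new teacher submits $\phi(w)$ to $T$, and if $a$ is returned, it returns the first violated condition in the packet of $a$. This reply is a function of $a$ and $w$, so a strategy for the new instance gives one for the old.

*Lemma 2:* Let a teacher be assembled from $P$ independent $(Q,\delta)$-hard instances and further independent random choices. Call an instance *opened* once its own teacher has passed. Assume that the assembled teacher returns a correction as soon as one of these teachers does, and that an unopened instance affects the dialogue only through its teacher's replies. Call an instance *cheap* if it is opened after fewer than $Q$ corrections of its own.

Then each instance is cheap with probability at most $\delta$. If a pass requires all $P$ instances to be opened, the assembled instance is $(PQ/2,2\delta)$-hard.

*Proof:* Fix everything except one instance. Until it is opened, the proposals submitted to its teacher follow a deterministic strategy. This gives the first claim. By Markov's inequality, at least $P/2$ instances are cheap with probability at most $2\delta$. ∎

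In particular, the lemma applies to $P$ independent copies on disjoint variables, whose teachers are consulted in turn. We call this their *direct sum*.

*Lemma 3:* Let $\tau\in\{-1,1\}^k$ be uniform. The *sign instance* $\tau_ju_j>0$, $j=1,\dots,k$, whose teacher returns the first violated inequality, is $(k/8,2^{-k/4})$-hard.

*Proof:* Call a returned pair $(j,\tau_j)$ a record if $j$ exceeds all indices returned before. The records of a dialogue that ends in a pass determine $\tau$, as follows. Suppose that $\tau$ is known up to the latest record. If the next proposal violates a known inequality, the reply is known. Otherwise the reply is the next record, or a pass if no record remains, and the intervening signs are those of the proposal.

So at most $\sum_{j\le k/8}\binom kj2^j\le2^{3k/4}$ vectors $\tau$ allow fewer than $k/8$ corrections. ∎

### B. Tournaments

The next construction repeats a search for one exceptional object. Such searches are the basic obstacle to learning with restricted proposals [7], [8].

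Let $\pi$ be a uniform permutation of $\{1,\dots,k\}$. We say that block $i$ *wins* round $\pi(i)$. It is *alive* in the rounds $r\le\pi(i)$ and *dead* afterwards. Block $i$ has a vector $y_i$ of variables. The following are also given:

1) fixed linear forms $f_{ir}$ in further variables;
2) independent instances $(A_{ir},T_{ir})$, also independent of $\pi$;
3) for each $r$, a list $R_r$ of inequalities that depends only on the winners of rounds $1,\dots,r-1$ and implies

$$\sum_{i\text{ alive in round }r}f_{ir}>0.\tag{3}$$

The *tournament* consists of all the lists $R_r$ and the inequalities

$$a\cdot y_i-f_{ir}>0\quad(a\in A_{ir},\ r\le\pi(i)),\qquad\qquad -f_{ir}>0\quad(r<\pi(i)).\tag{4}$$

Its teacher treats each proposal as follows, starting from $r=1$.

1) If an inequality of $R_r$ is violated, return the first such inequality.
2) Otherwise take the first alive $i$ with $f_{ir}>0$, and submit $y_i$ to $T_{ir}$. If $a$ is returned, return $a\cdot y_i-f_{ir}>0$.
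3) If $T_{ir}$ passes and $\pi(i)\ne r$, return $-f_{ir}>0$.
4) If $T_{ir}$ passes and $\pi(i)=r$, go on to round $r+1$. After round $k$, pass.

Every returned inequality belongs to the system and is violated by the proposal.

*Lemma 4:* If the tournament is always solvable and every $A_{ir}$ is $(Q,\delta)$-hard, then the tournament is $(k^2Q/16,\ 16\delta+6/k)$-hard.

*Proof:* In round $r$ the teacher uses only the earlier winners, which are already identified, and tests whether an opened block is the present winner. A newly opened block is the winner with conditional probability $1/j$, where $j$ is the number of alive blocks not previously opened in that round.

The dialogue therefore has the same distribution if we draw independent numbers $J_r$, uniform in $\{1,\dots,k-r+1\}$, and declare the $J_r$th block opened in round $r$ to be its winner. A pass then requires $\sum_rJ_r$ opened instances. This sum has mean at least $k^2/4$ and variance at most $k^3/12$. By Chebyshev's inequality, it is below $k^2/8$ with probability at most $6/k$.

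By Lemma 2 and Markov's inequality, at least $k^2/16$ instances are cheap with probability at most $16\delta$. Outside these two events, a pass requires at least $k^2/16$ instances to have contributed $Q$ corrections each. ∎

### C. A Hard System for One Element

This subsection supplies the factor $\Delta^2\ln\Delta$. The next lemma is known in substance. Such sequences arise from Håstad's construction [11] (see Goldmann's example in [12]). Our proof uses Lindström's Möbius function argument [13].

*Lemma 5:* Let $\nu=2^t$. There are $g\in\mathbb R^\nu$ and at least $\nu t/6$ vectors $b_j\in\{0,1\}^\nu$ such that the numbers $h_j=b_j\cdot g$ satisfy $h_j>4h_{j+1}>0$.

*Proof:* Regard a vector $b$ as a function on the subsets of $\{1,\dots,t\}$, and put

$$\hat b(I)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}b(J).$$

Give the subsets distinct integer ranks that increase with inclusion. Define $g$ by $b\cdot g=\sum_I\Lambda^{\operatorname{rank}I}\,\hat b(I)$.

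For $I\neq\emptyset$ and $1\le v\le2^{|I|-1}$, choose $v$ subsets of $I$ whose complements in $I$ have even size. Let $b(J)=1$ if $J\cap I$ is one of them, and $b(J)=0$ otherwise. Then $\hat b(I)=v$. Also $\hat b(I')=0$ unless $I'\subseteq I$, because otherwise the terms cancel in pairs. Thus $b\cdot g=\Lambda^{\operatorname{rank}I}(v+O(1/\Lambda))$.

Take $\Lambda$ large, let $v$ run through the powers of 8, and sort the resulting numbers. There are at least $\sum_I|I|/3=\nu t/6$ of them. ∎

*Lemma 6:* There are constants $c>0$ and $D_0$ such that, for every $D\ge D_0$, there is a $(cD^2\ln D,\,1/200)$-hard instance in $D$ variables with integer coefficients in $[-5,5]$.

*Proof:* Let $\nu=2^t$ and $k=\lfloor\nu t/12\rfloor$. Form a tournament from sign instances with sign vectors $\tau^{ir}\in\{-1,1\}^k$. Let $f_{ir}=z_{ir}$ be new variables. Let $R_r$ consist of $\sum_iz_{ir}>0$ and of $-z_{ir}>0$ for the dead blocks $i$. This implies (3). There are $2k^2$ variables, which we denote together by $u$.

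Take $h_1,\dots,h_{2k}$ from Lemma 5, and put $\eta_j=h_j-h_{j+1}$. For the block $i$ with $\pi(i)=l$, set

$$y_i=2\eta_l\tau^{il},\qquad z_{ir}=\begin{cases}-3\eta_l,&r<l\\ \eta_l,&r=l\\ -3\eta_{k+l},&r>l.\end{cases}\tag{5}$$

Then (4) holds, $z_{ir}<0$ for dead blocks, and

$$\sum_iz_{ir}=\eta_r-3\sum_{j=r+1}^{k+r-1}\eta_j=h_r-4h_{r+1}+3h_{k+r}>0.\tag{6}$$

So the tournament is solvable. By Lemmas 3 and 4, it is $(k^3/128,o(1))$-hard.

The solution (5) has the form $u=Vg$, where the integer matrix $V$ depends on the instance. Let $a$ be any of the forms $\pm y_{ij}-z_{ir}$, $-z_{ir}$, $\sum_iz_{ir}$, *whether or not it occurs in this instance*. By (5) and (6), the entries of $a^TV$ lie in $[-5,5]$.

This allows us to reuse the variables $u$. Take $P=\lfloor k^2/\nu\rfloor$ independent tournaments $A_\mu$, with matrices $V_\mu$, and new variables $g_\mu\in\mathbb R^\nu$. Consider the system

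$$a\cdot\Big(u-\sum_{\lambda<\mu}V_\lambda g_\lambda\Big)>0,\qquad a\in A_\mu,\quad\mu=1,\dots,P.\tag{7}$$

It has at most $3k^2$ variables and integer coefficients in $[-5,5]$. For small $\varepsilon>0$ it is solved by $g_\mu=\varepsilon^\mu g$ and $u=\sum_\mu V_\mu g_\mu$.

The teacher submits the vector in parentheses to the teacher of $A_\mu$, for $\mu=1,2,\dots$, and returns (7) at the first correction. The matrix $V_\mu$ is used only after $A_\mu$ has been opened. By Lemma 2, the system is $(Pk^3/256,o(1))$-hard, and $Pk^3=\Omega(k^4\ln k)$.

Finally, choose the largest $t$ with $3k^2\le D$, and add unused variables. Then $k^2=\Theta(D)$. ∎

### D. A Tournament with Local Inequalities

The tournament above spends one variable per block on every round. We now let $L+1$ variables per block serve $2^L-1$ rounds, and we enforce (3) by inequalities of bounded size.

*Definition:* A random instance is *local* if its inequalities come from a fixed list, with integer coefficients, of the following kind. Some of the variables are divided into disjoint *hubs*, and each hub variable is either *private* or *shared*. A listed inequality either involves only one hub and has coefficients in $[-5,5]$, or is *short*. A short inequality has at most four variables, none of them private, and coefficients in $[-2,2]$. Every variable occurs in $O(1)$ short inequalities of the list.

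We use the following theorem on nonblocking networks [14]. For every power of two $N$, there is a directed acyclic graph of bounded degree with $N$ inputs (sources), $N$ outputs and $O(N\ln N)$ nodes that has this property: requests to join an unused input to an unused output can be served one after another by node-disjoint paths, each chosen without knowledge of later requests. We call this graph the *router*.

*Lemma 7:* Let $L\ge8$, $k=2^L-1$ and $D\ge D_0$. There is a local $(\Omega(k^2D^2\ln D),\,1/8)$-hard instance with $k$ hubs and $O(kL)$ other variables. Each hub has $D$ private and $L+1$ shared variables. Every inequality of a hub has coefficient $\pm1$ on each shared variable of that hub.

*Proof:* Form a tournament from the instances of Lemma 6. Hub $i$ has the private variables $y_i$ and the shared variables $p_{i0},z_{i0},\dots,z_{i,L-1}$. Write $r=\sum_{b<L}r_b2^b$ in binary, and put

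$$f_{ir}=p_{i0}+\sum_{b<L}(2r_b-1)z_{ib}.$$

The inequalities (4) then have the required form. For $X\in\mathbb R^2$, put $\ell_r(X)=X^{(1)}+rX^{(2)}$. Inequalities between vectors are read by components. We build $R_r$ in three steps.

*1) Compressing a block to two numbers.* With new variables $p_{i1},\dots,p_{iL}$ and $q_{i0},\dots,q_{iL}$, impose for $b<L$

$$q_{i,b+1}>2q_{ib},\qquad p_{i,b+1}<p_{ib}-z_{ib},\qquad p_{i,b+1}<p_{ib}+z_{ib}-q_{ib}.\tag{8}$$

Let $X_i=(p_{iL},q_{i0})$. Use the second inequality when $r_b=0$ and the third when $r_b=1$. This gives $p_{iL}<f_{ir}-\sum_br_bq_{ib}\le f_{ir}-rq_{i0}$. Hence $\ell_r(X_i)<f_{ir}$ for every $r$.

*2) Summing over the alive blocks.* Give each node $v$ of a router with $2^L$ inputs a variable $O_v\in\mathbb R^2$. At input $i$ this variable is $X_i$, and at output $r$ we call it $O_{(r)}$. In the order $r=1,2,\dots$, join the winner of round $r$ to output $r$, and impose

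$$O_{v'}>O_v\quad\text{for each arc }v\to v'\text{ of the path.}\tag{9}$$

With new variables $Y_i,Z_r\in\mathbb R^2$, where $Y_0=0$ and $Z_1=Y_k$, also impose

$$Y_i<Y_{i-1}+X_i,\qquad Z_{r+1}<Z_r-O_{(r)}.\tag{10}$$

These inequalities and the paths of rounds $1,\dots,r-1$ give $Z_r<\sum_{i\text{ alive}}X_i$.

*3) Testing the sum.* Put $(p'_{r0},q'_{r0})=Z_r$. With further new variables, impose

$$q'_{r,b+1}<2q'_{rb},\qquad p'_{r,b+1}<p'_{rb}+r_bq'_{rb}\quad(b<L),\qquad p'_{rL}>0.\tag{11}$$

These imply $\ell_r(Z_r)>0$.

Let $R_r$ consist of (8), (10), the inequalities (9) of the earlier rounds, and (11) for round $r$. It depends only on the earlier winners. It implies (3), because

$$0<\ell_r(Z_r)<\sum_{i\text{ alive}}\ell_r(X_i)<\sum_{i\text{ alive}}f_{ir}.$$

All these inequalities are short. The router has bounded degree, so the instance is local.

It remains to find a solution. For each block $i$, choose a solution $y_i^*$ of $A_{i,\pi(i)}$, scaled so that $|a\cdot y_i^*|<1$ for all $a\in[-5,5]^D$. Choose $\gamma\in(0,1)$ smaller than all the numbers $a\cdot y_i^*$ with $a\in A_{i,\pi(i)}$. For $\pi(i)=l$, set

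$$y_i=\varepsilon^ly_i^*,\qquad z_{ib}=2^b\varepsilon^l,\qquad q_{i0}=2\varepsilon^l,\qquad p_{i0}=(k-2l+\gamma)\varepsilon^l .$$

Then $f_{ir}=(2(r-l)+\gamma)\varepsilon^l$, and (4) holds.

Apart from $p'_{rL}>0$, each inequality in (8)–(11) bounds one variable in terms of earlier ones, and each variable is bounded from one side only. First set every such variable equal to its bound. This is consistent, since the paths are disjoint and the two bounds on $p_{i,b+1}$ coincide. We obtain $X_i=\varepsilon^l(\gamma-2l,\,2)$ and

$$p'_{rL}=\sum_{l\ge r}(2(r-l)+\gamma)\varepsilon^l,$$

which is positive for small $\varepsilon$. Now define the same variables again, in order, each at distance $\xi$ inside its tightest bound. By continuity, all inequalities hold strictly for small $\xi>0$.

Lemma 4 now applies, and $16/200+6/k\le1/8$. ∎

## IV. The Complexity of Learning with Symmetric Weights

### A. Placing the Variables on a Graph

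*Definition:* An instance *lies on* a simple graph $H$ if its variables are the edges of $H$, and each inequality is attached to a vertex, involves only edges at that vertex, and has integer coefficients in $[-5,5]$. An edge may be declared *thin* if every inequality attached to either of its ends has coefficient $\pm1$ on it. All other edges are *thick*.

*Lemma 8:* The instance of Lemma 7 has an encoding that lies on a graph with $O(2^L+D)$ vertices. Of these, $k$ have $L+1$ thin and $D$ thick edges. The others have degree at most $B/30$, where $B=L+1+D$.

*Proof:* *Step 1 (valid for every local instance).* Create a vertex for each hub, a vertex $[x]$ for each nonprivate variable $x$, and a vertex $[E]$ for each short inequality $E$ of the list. Place the variables as follows:

- a private variable becomes a pendant edge at its hub;
- a shared variable $x$ becomes an edge between its hub and $[x]$;
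- any other variable $x$ becomes a pendant edge at $[x]$.

Hub inequalities are attached to their hubs. If $x$ occurs in $E$, join $[x]$ to $[E]$ by an edge carrying a new variable $x_E$. The packet of the short inequality $E:\sum_x\alpha_xx>0$ is

$$\sum_x\alpha_xx_E>0\ \text{ at }[E],\qquad\operatorname{sgn}(\alpha_x)(x-x_E)>0\ \text{ at each }[x].$$

It implies $E$. Conversely, if $E$ holds, the packet is satisfied by taking each $x_E$ close to $x$ on the proper side.

*Step 2.* For every shared $x$, add a pendant edge $x'$ at $[x]$. The vertices other than hubs now number $O(kB)$ and have degree at most a constant $d_0$. We may assume $D_0\ge30d_0$. We merge these vertices into groups of size at most $\lfloor B/(30d_0)\rfloor$, leaving each hub by itself.

Place the vertices one at a time. A vertex $v$ must avoid the full groups, the groups containing a vertex within distance two of $v$, and the groups already adjacent to the group of a neighbor of $v$. The first rule excludes $O(k)$ groups, and the other two exclude $O(B)$. So $O(k+B)$ groups suffice. The rules prevent loops and parallel edges, and each group has degree at most $B/30$.

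*Step 3.* In each inequality attached to a group, replace every shared variable $x$ by $x'$, obtaining $\ell>0$, say. Then strengthen it to

$$\ell>\sum_x|x-x'|,$$

where the sum runs over all shared edges at the group. This is a packet of linear inequalities, one for each choice of signs. It implies the original inequality, whose coefficients on shared variables were $0$ or $\pm1$. Setting $x'=x$ preserves solvability. Every shared edge may now be declared thin. ∎

### B. Constructing the Training Samples

*Lemma 9:* Let a $(Q,\delta)$-hard instance lie on a graph $H$ with $h$ vertices. There is a graph $G$ with $270h$ elements such that $S(G)\ge(1-\delta)Q$. A vertex with $d_1$ thin and $d_2$ thick edges gives rise to elements of degree at most $d_1+30d_2+4$. Moreover:

1) Isolated elements may be added to $G$. If no edge is thin, arbitrary elements and connections may be added.
2) If every variable occurs only in inequalities attached to one fixed end of its edge, the bound also holds for $F(G)$.

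*Proof:* Replace each vertex by a *site* with 30 *main* elements. Connect each main element to four *helpers* of its own, and each helper to a *twin* of its own. For a thick edge, connect all 900 pairs of main elements of the two sites. For a thin edge, connect the main elements by a perfect matching.

Given a solution $u$, define a symmetric network with zero thresholds. The connections of an edge $e$ have weight $u_e$ if $e$ is thick, and $2u_e$ if it is thin. The weight between a main element and a helper is a large number $M$, and the weight between a helper and its twin is $2M$.

In all samples each twin will equal its helper, so both are stable. Call a main element *held* if at least three of its helpers agree with it. For large $M$, every held element is stable.

For an inequality $a\cdot u>0$ attached to a vertex $v$, draw a random state $s$ as follows.

1) Choose a main element $j$ of site $v$ uniformly, and set $s_j=1$. Give two of its helpers, chosen uniformly, the value $1$, and the other two the value $-1$.
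2) For each thin edge $e=vv'$, give every element of site $v'$ the value $a_e$.
3) For each thick edge $e=vv'$, give the value $1$ to a uniformly chosen set of $15+a_e$ main elements of $v'$, and $-1$ to the others. Choose their helpers so that these elements are held and every helper has mean zero.
4) Give all remaining elements one common uniform sign.

The choice in 3) is possible. A main element equals $1$ with a probability $\rho\in[1/3,2/3]$. Let its helpers copy it, and then reverse one uniformly chosen helper with a probability that depends on the value of the main element. In this way the conditional means of a helper can be made $\mu_+$ and $-\mu_-$, for any $\mu_\pm\in[1/2,1]$. Since $(1-\rho)/\rho\in[1/2,2]$, we can arrange $\rho\mu_+=(1-\rho)\mu_-$.

The packet of $a$ requires the stability of all states $s$ that can occur, and of their negatives. The training set consists of the states in all packets of the instance. In the network defined above, every main element other than $j$ is held, and $s_j\sum_lw_{jl}s_l=2\,a\cdot u>0$. So a symmetric network stores the training set.

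Now let an arbitrary proposed network store the packet of $a$. Stability of $s$ and $-s$ at $j$ gives

$$\sum_lw_{jl}s_l-\theta_j\ge0,\qquad-\sum_lw_{jl}s_l-\theta_j<0,$$

and hence $\sum_lw_{jl}s_l>0$. Take the expectation. The helpers in 1) and 3) and the elements in 4) have mean zero. A main element in 3) has mean $a_e/15$. In a site of type 2), only the partner of $j$ is connected to $j$. We obtain

$$2\sum_ea_e\phi_e>0.$$

Here $\phi_e$ is the average of the weights that enter site $v$ along $e$, halved if $e$ is thin. For a symmetric proposal, $\phi_e$ is the same at both ends of $e$. Thus we have an encoding, and hardness is preserved. When the encoded teacher passes, let the actual teacher return any unstable sample, if there is one. The algorithm cannot stop before the first pass, so $S(G)\ge(1-\delta)Q$.

Added elements have the value $1$ in all samples, including the negated ones. With zero weights and thresholds they are stable, and in a proposal they act only as part of $\theta_j$. If there are no thin edges, every added connection from $j$ to an old element leads to an element of mean zero. This proves the first additional claim.

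For the second, define $\phi_e$ at the end where $e$ is used. Symmetry is then not needed. ∎

### C. The Lower Bounds

We can now prove the main theorem.

*Theorem 2:* There is a constant $\Delta_0$ such that the following hold for $\Delta_0\le\Delta<n$.

1) $F(n,\Delta)=\Theta(n\Delta^2\ln\Delta)$.
2) If $\Delta\le\log_2n$, then $S(n,\Delta)=\Theta(n2^\Delta)$.
3) If $\Delta\ge\log_2n$, then $S(n,\Delta)=\Omega(n^2d^2\ln d)$, where $d=\Delta-\log_2n+2$. In particular, for fixed $\epsilon>0$ and $\Delta\ge(1+\epsilon)\log_2n$,
$$S(n,\Delta)=\Theta(n^2\Delta^2\ln\Delta).$$

*Proof:* The upper bounds are in Theorem 1.

For 1), put $P=\lfloor n/540\rfloor$ and $D=\min\{P,\lfloor(\Delta-4)/30\rfloor\}=\Theta(\Delta)$. Take a $D$-regular bipartite graph with $P$ vertices on each side and all edges thick. Attach an independent instance of Lemma 6 to each vertex of one side. Apply Lemma 2 to the direct sum, and then Lemma 9 with its second additional claim.

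For 2) and 3), Lemmas 7–9 give a graph with

$$\text{at most }C(2^L+D)\text{ elements},\qquad\text{degrees at most }L+30D+5,\tag{12}$$

on which $\Omega(4^LD^2\ln D)$ corrections are needed. Here $C$ is a constant, and we may take $C\ge2^{30D_0+5}$.

Suppose that $\Delta\le\log_2n$. Take $D=D_0$ and $L=\Delta-\lceil\log_2(2C)\rceil$. For large $\Delta_0$, the graph in (12) has at most $2^\Delta\le n$ elements and degrees at most $\Delta$. Before applying Lemma 9, form the direct sum of $\lfloor n/2^\Delta\rfloor$ copies. The number of corrections is $\Omega(n2^{-\Delta}4^L)=\Omega(n2^\Delta)$.

Suppose that $\Delta\ge\log_2n$. Take

$$L=\Big\lfloor\log_2\frac n{2C}\Big\rfloor,\qquad D=\Big\lfloor\min\Big\{\frac{\Delta-L-5}{30},\ \frac n{2C}\Big\}\Big\rfloor .$$

For large $\Delta_0$ we have $L\ge8$, $D\ge D_0$ and $D=\Omega(d)$. The graph in (12) has at most $n$ elements and degrees at most $\Delta$. This gives $\Omega(n^2d^2\ln d)$. If $\Delta\ge(1+\epsilon)\log_2n$, then $d\ge\epsilon\Delta/(1+\epsilon)$. ∎

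*Corollary 1:* For the complete graph $G$ on $n$ elements,

$$F(G)=\Theta(n^3\ln n),\qquad S(G)=\Theta(n^4\ln n).$$

*Proof:* Use the constructions for 1) and 3) with $\Delta=n-1$, but declare all edges thick. The number of elements is unchanged, and Lemma 9 allows us to add every missing connection. ∎

The graph in part 2) of Theorem 2 was designed for the purpose. The next theorem shows that an exponential loss needs no special wiring.

*Theorem 3:* Let $G$ be the chain in which elements $i$ and $j$ are connected when $0<|i-j|\le\Delta/2$. There are constants $c>0$ and $\Delta_0$ such that $S(G)\ge n2^{c\Delta}$ for $\Delta_0\le\Delta\le\log_2n$.

*Proof:* Let $k=2^L-1$. Form a tournament from sign instances with $k$ coordinates. Use variables $X_i\in\mathbb R^2$ and one more variable $\omega$, and put $f_{ir}=\ell_r(X_i)$. Define

$$v_l=8^{-l}(1-4l,\ 4),\qquad\text{so that}\qquad\ell_r(v_l)=(4(r-l)+1)8^{-l}.$$

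Let $R_r$ consist of

$$\omega>0,\qquad\sum_{i=1}^k(X_i-\omega v_i)>0,\qquad\omega v_{\pi(i)}-X_i>0\quad(i\text{ dead in round }r).\tag{13}$$

Then $\sum_{i\text{ alive}}f_{ir}>\omega\sum_{l\ge r}\ell_r(v_l)$. The right side is positive, since $\sum_{j\ge1}(4j-1)8^{-j}=25/49<1$. So (3) holds.

To solve the system, set $\omega=1$, $X_i=v_l$ and $y_i=2\cdot8^{-l}\tau^{il}$, where $l=\pi(i)$. This satisfies (4). Now lower both components of each $X_i$ with $\pi(i)<k$ by a small $\xi>0$, and raise those of the last winner by $k\xi$. Then (13) holds as well. By Lemmas 3 and 4, the tournament is $(k^3/128,o(1))$-hard.

We compute the required linear forms by a circuit whose gates copy, add, negate or halve, each value being used $O(1)$ times. The circuit consists of $k^2$ cells $(i,j)$ in lexicographic order. The variable $\omega$ enters at the first cell, and $X_i$ enters at cell $(i,1)$. A cell hands to its successor only $\omega$, $8^{-j}\omega$, $X_i$ and a running sum. With $O(L)$ gates, cell $(i,j)$ computes $\omega v_j-X_i$, a copy of $X_i^{(1)}$, and the numbers $2^bX_i^{(2)}$ for $b<L$. Cell $(i,i)$ also adds $X_i-\omega v_i$ to the running sum.

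Give each gate $g$ a lower variable $g^-$ and an upper variable $g^+$. For an input, both are the variable itself. Impose the following short inequalities:

- for $g=x$: $g^-<x^-$ and $g^+>x^+$;
- for $g=x+x'$: $g^-<x^-+x'^-$ and $g^+>x^++x'^+$;
- for $g=-x$: $g^-<-x^+$ and $g^+>-x^-$;
- for $g=x/2$: $2g^-<x^-$ and $2g^+>x^+$.

They force the true value of $g$ to lie between $g^-$ and $g^+$, and they can be satisfied with both variables arbitrarily close to that value. Include them in every packet.

Encode each inequality of (13) by requiring the corresponding lower variable to be positive. Give cell $(i,j)$ a hub whose private variable is $y_{ij}$, and whose shared variables are the upper variables of its copy of $X_i^{(1)}$ and of its numbers $2^bX_i^{(2)}$. Substitute these into $\ell_r(X_i)=X_i^{(1)}+\sum_br_b2^bX_i^{(2)}$. This encodes $\pm y_{ij}-f_{ir}>0$ at hub $(i,j)$, and $-f_{ir}>0$ at hub $(i,1)$. The resulting instance is local.

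Apply Step 1 of Lemma 8, and declare all edges thick. The graph has $O(L)$ vertices per cell, and its edges join vertices of the same cell or of consecutive cells. Lemma 9 therefore gives $O(k^2L)$ elements that can be numbered so that connected elements are $O(L)$ apart.

Take $L=\lfloor c'\Delta\rfloor$ with a small constant $c'>0$. Then the chain contains $\Omega(n/(k^2L))$ disjoint copies of this graph, and at least one. By Lemma 2 and the first additional claim of Lemma 9, $S(G)=\Omega(nk/L)$. This is at least $n2^{c\Delta}$ for $c=c'/2$ and large $\Delta_0$. ∎

## V. Comparison Among Different Algorithms

We compare algorithms by their worst-case number of corrections.

*Separate Cutting Planes for Each Element:*

- This is the decomposition used in [1], with centroids in place of ellipsoid centers.
- It needs $O(n\Delta^2\ln\Delta)$ corrections, which is optimal.
- The weights are generally not symmetric.

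*Joint Cutting Planes with Symmetric Weights:*

- It needs $O(n^2\Delta^2\ln\Delta)$ corrections.
- This is optimal among symmetric algorithms for $\Delta\ge(1+\epsilon)\log_2n$. In that range, symmetry costs a factor $\Theta(n)$.

*Learning by Rote with Symmetric Weights:*

- It needs at most $n2^\Delta$ corrections.
- This is optimal among symmetric algorithms for $\Delta_0\le\Delta\le\log_2n$. In that range, symmetry costs a factor $\Theta(2^\Delta/(\Delta^2\ln\Delta))$.

*Symmetric Perceptron-Type Rules [4]:*

- When the samples are presented in the worst order, these rules are subject to all the lower bounds for $S$, whatever their step sizes.

*Methods That Read All Samples:*

- Hebb's rule and the quadratic programming algorithm of [1] do not proceed by corrections, and the bounds do not apply to them.

## VI. Conclusions

Splitting the learning problem into one problem per element, as in [1], gives a worst-case saving that no algorithm confined to symmetric proposals can recover. The saving is exponential in the number of connections per element until that number reaches $\log_2n$. It is a factor of order $n$ from $(1+\epsilon)\log_2n$ on. In the narrow range between, our upper and lower bounds differ by a factor $O(\ln^2n\,\ln\ln n)$.

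The hard training sets are specially constructed, and the teacher chooses which unstable sample to show. We make no claim about random training sets, about training sets that can be stored with large attractive radii, or about more benign teachers of the kind studied in [15]. We also leave open the cost of finding a symmetric network when the intermediate proposals may be asymmetric.
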